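# A Sharp Noise Threshold for Computing Bayes-Nash Equilibria of Anonymous Logit Games with Committed Types

Claude

*Autonomous unpublished manuscript*

## Abstract

High-precision equilibria of anonymous games are PPAD-hard to compute. We show that private information can remove this hardness, and in one model we determine how much is needed. The model has $n$ players, a fixed number $k$ of actions, independent types, and arbitrary type-specific utilities in $[0,1]$ that depend on the action counts. Each player is committed to each action with probability at least $\lambda$, where $n^{\gamma-1}\le\lambda\le 1/(2k)$ for a fixed $\gamma\in(0,1)$. She also observes private logit payoff shocks of scale $\tau$. Let

$$\tau^*=\frac{1-k\lambda}{2\sqrt{\pi\lambda n}}.$$

For $\tau\ge(1+\gamma)\tau^*$, we compute an $\varepsilon$-Bayes-Nash equilibrium in time polynomial in the input size and $\log(1/\varepsilon)$. For $k\ge4$ and inverse-polynomial $\tau\le(1-\gamma)\tau^*$, the same problem is PPAD-hard. When $\tau$ is any positive constant and all actions are available to all types, the algorithm needs no committed types.

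## 1 Introduction

Bayesian action-graph games (BAGGs), due to Jiang and Leyton-Brown [12], describe large games of incomplete information compactly. For independent types and utilities that depend on action counts, they allow expected utility to be computed in polynomial time. The search for an equilibrium, however, is left to algorithms that take exponential time in the worst case. The authors suggested adapting efficient algorithms for anonymous games with few actions to subclasses of Bayesian games.

Two obstacles to this program have since appeared, both already present under complete information. First, equilibria of anonymous games are PPAD-hard to compute with exponentially small error [3], even with two actions [13]. Second, under standard hypotheses about PPAD there is no fully polynomial-time approximation scheme (FPTAS) [4, 13]. One might expect types to make matters worse. But the Bayesian games used in applications, such as models of market entry [16, 1], give each player a private payoff shock, as in Harsanyi's disturbed games [11]. This raises the question of whether private information can make such games easy, and how much of it is required.

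We answer this question for anonymous BAGGs with logit shocks and committed types, under the assumptions stated in the abstract. Above $\tau^*$, an equilibrium can be computed to exponentially small regret in polynomial time, and any tabulated objective of the counts can be optimized over equilibria. Below $\tau^*$, with at least four actions, finding any equilibrium to that precision is PPAD-hard. The two bounds match in the leading constant. For constant $\lambda$, the critical noise has order $n^{-1/2}$ and so vanishes in large games. The algorithm also allows types to be correlated through a hidden state with boundedly many values. For other shock distributions with suitably bounded densities, it gives an FPTAS. The polynomials have large degree, and we make no claim of practical efficiency.

The threshold has a simple explanation. The counts that a player faces differ from the population's counts only by the removal of her own action. Given the distribution of the population's counts, her strategy therefore solves a small fixed-point problem. Above $\tau^*$ this problem is a contraction, and the game reduces to polynomially many systems of equations in a constant number of variables. Below $\tau^*$, a congestion payoff can cancel the smoothing effect of the shocks to first order. Many players can then each hold a variable of a hard problem.

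We turn to earlier work. Daskalakis and Papadimitriou [7] gave a PTAS for anonymous games, and the fastest general schemes are quasi-polynomial in $1/\varepsilon$ [6, 9]. Goldberg and Turchetta [10] and Cheng, Diakonikolas and Stewart [5] used trembles to smooth the counts. The latter reach error $n^{-1+\delta}$ in polynomial time, and our Lemma 11 follows their moment-matching method. Peretz, Schreiber and Schulte-Geers [15] determined the largest influence of one player under trembles, which is the source of the factor $1/\sqrt{\pi\lambda n}$. Equilibria under logit shocks are quantal response equilibria [14]. Bajari et al. [1] search for all equilibria of entry models by homotopy, without a polynomial time bound. Our reduction borrows two devices: Cheng's estimator of one opponent's strategy from the counts [4], and Liu's use of chains of cubic equations [13]. What we add is the reduction to constant dimension and the cancellation that makes hardness begin at the same constant. Sharp computational thresholds are familiar from spin systems [19, 17], where they coincide with uniqueness thresholds, and thresholds for logit fixed points have also been studied by spectral methods [18]. Our tractable regime extends far beyond the range where equilibria are unique (Example 7).

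## 2 Preliminaries

### 2.1 Anonymous BAGGs

Throughout, $k\ge2$ and $W\ge1$ are constants.

**Definition 1.** *An anonymous BAGG has $n$ players, actions $[k]$, and a hidden state $\omega\in[W]$ with a given prior. Conditional on $\omega$, the players draw types independently from finite sets, with given player-specific probabilities. Type $\theta$ of player $i$ has a nonempty type-action set $A_{i,\theta}\subseteq[k]$. For $a\in A_{i,\theta}$ it has utility $u_{i,\theta,a}(c)\in[0,1]$, where $c$ is the vector of action counts of the other players. The game is $\lambda$-committed if, for all $i$, $\omega$ and $a$, the types with $A_{i,\theta}=\{a\}$ have total probability at least $\lambda$ given $\omega$.*

In the language of [12], there is an action node for each triple $(i,\theta,a)$, and its neighbors are $k$ counting function nodes. The case $W=1$ is that of independent types. All data are rational and explicitly listed, and types of probability zero are discarded.

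### 2.2 Payoff shocks

Besides her type, player $i$ privately observes a vector $\xi_i\in\mathbb R^k$, and $\xi_{i,a}$ is added to her utility for action $a$. The $\xi_{i,a}$ have densities and finite means. They are independent of each other, of the state and of the types. *Logit shocks of scale $\tau$* are $\tau$ times centered standard Gumbel variables.

A strategy profile is an *$\varepsilon$-Bayes-Nash equilibrium* ($\varepsilon$-BNE) if no player can gain more than $\varepsilon$ by deviating, whatever her type and shock. It is an *ex ante* $\varepsilon$-BNE if each player's gain is at most $\varepsilon$ on average. Our algorithms meet the first condition, and our hardness result holds for the second, weaker one.

Algorithms output a rational vector $v=(v_{i,\theta,a})$ of *cutoffs*. Type $\theta$ of player $i$ then chooses the $a\in A_{i,\theta}$ that maximizes $v_{i,\theta,a}+\xi_{i,a}$. With logit shocks, she chooses $a$ with probability proportional to $\exp(v_{i,\theta,a}/\tau)$.

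#### 2.2.1 Equilibria as fixed points

Let $\Delta$ be the set of distributions on $[k]$, and let $\Delta_\lambda$ consist of those with all entries at least $\lambda$. A *profile* $p$ lists the action distribution $p_i^\omega\in\Delta$ of each player in each state.

We identify $x\in\mathbb R^k$ with the polynomial $\sum_a x_az_a$, where $z_k=1$. Then $\mu^\omega=\prod_jp_j^\omega$ is the generating polynomial of the counts. We write $\mu^\omega_{-i}$ and $\mu^\omega_{-ij}$ for the products that omit the indicated players. For a polynomial $\nu$, let $\|\nu\|$ be half the sum of the absolute values of its coefficients. Thus $\|\nu\nu'\|\le2\|\nu\|\|\nu'\|$, and the distance between distributions is total variation. For profiles and their differences, put $\|p\|=\max_{i,\omega}\|p_i^\omega\|$.

We index a utility table by the first $k-1$ counts and extend it by zero to all of $\mathbb N^{k-1}$. Write $\langle u,\nu\rangle$ for its inner product with the coefficients of $\nu$. If those coefficients sum to zero, then $|\langle u,\nu\rangle|\le\|\nu\|$. Expected utilities are

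$$U(p)_{i,\theta,a}=\sum_\omega \Pr(\omega\mid\theta_i=\theta)\,\langle u_{i,\theta,a},\mu^\omega_{-i}\rangle,\tag{1}$$

and can be computed in polynomial time. An *objective* is a function $G(p)=\sum_\omega\Pr(\omega)\langle g,\mu^\omega\rangle$, where $g$ is a table with entries in $[0,1]$.

Let $R(v)$ be the profile induced by cutoffs $v$, and let $F=R\circ U$.

**Proposition 2.** *The profiles induced by Bayes-Nash equilibria are exactly the fixed points of $F$, and one exists. If $\|F(p)-p\|\le\eta$, then the cutoffs $U(p)$ form a $2n\eta$-BNE whose objective value is within $n\eta$ of $G(p)$.*

*Proof.* Ties have probability zero, so best responses to $p$ induce $F(p)$. Brouwer's theorem gives existence. By coupling, $G$ and each coordinate of $U$ are $n$-Lipschitz. The cutoffs $U(p)$ induce $F(p)$, and so they are within $n\eta$ of the true expected utilities. $\square$

## 3 The Threshold

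Fix $\gamma\in(0,1)$, which we may take to be rational. Constants in asymptotic notation and degrees of polynomials may depend on $k$, $W$ and $\gamma$. For $\lambda$-committed games we always assume

$$n^{\gamma-1}\le\lambda\le\frac1{2k},\qquad\text{and we put}\qquad\tau^*=\frac{1-k\lambda}{2\sqrt{\pi\lambda n}}.\tag{2}$$

**Theorem 3.** *Consider $\lambda$-committed anonymous BAGGs satisfying (2), with logit shocks of scale $\tau$.*

*(a) If $\tau\ge(1+\gamma)\tau^*$, an $\varepsilon$-BNE can be computed deterministically in time polynomial in the input size and $\log(1/\varepsilon)$. Given an objective, the output can be required to have value at least that of the best exact equilibrium minus $\varepsilon$.*

*(b) Let $k\ge4$ and $W=1$. Let $\lambda(n)$ and $\tau(n)$ be any rational sequences, computable in time polynomial in $n$, that satisfy (2) and $n^{-1/\gamma}\le\tau\le(1-\gamma)\tau^*$ for all large $n$. Computing an ex ante $2^{-n}$-BNE of games with these parameters is PPAD-hard. Moreover, unless every problem in PPAD can be solved in time $O(2^{L^c})$ on inputs of length $L$ for every $c>0$, these games have no FPTAS once $k$ is a sufficiently large constant.*

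The usual logit model has a fixed noise level and no committed types. It is tractable as well.

**Theorem 4.** *Fix any rational $\tau>0$. The conclusion of Theorem 3(a) holds for all anonymous BAGGs with logit shocks of scale $\tau$ in which every type-action set is $[k]$.*

Polynomial dependence on $1/\varepsilon$ does not require logit shocks.

**Theorem 5.** *Consider $\lambda$-committed anonymous BAGGs satisfying (2) whose shocks have densities at most $\rho$, where $k\rho\le(1-\gamma)\sqrt{\pi\lambda n}$. Suppose that $R$ can be evaluated to accuracy $\eta$ in time polynomial in the input size and $1/\eta$. Then an $\varepsilon$-BNE can be computed in time polynomial in the input size and $1/\varepsilon$.*

This has a consequence for ordinary BAGGs with finitely many types.

**Corollary 6.** *In Theorem 5, suppose instead that each $\xi_{i,a}$ has an explicitly listed finite support in a grid $\sigma\mathbb Z$, with no atom heavier than $\rho\sigma$. Then a mixed $(\varepsilon+\sigma)$-BNE of this finite game can be computed in time polynomial in the input size and $1/\varepsilon$.*

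*Proof.* Add to each shock an independent uniform variable on $[0,\sigma]$. The densities become piecewise constant and at most $\rho$, and $R$ can be evaluated by integrating piecewise polynomials. Apply Theorem 5, and regard the added variables as the players' own randomization. They change differences of utilities by at most $\sigma$. $\square$

**Example 7** (Majority game). *Each player is committed to each action with probability $\lambda$. Otherwise she chooses between actions 1 and 2, and receives 1 for the one more popular among the others, 0 for the less popular, and $1/2$ in a tie. Suppose that uncommitted types choose action 1 with probability $(1+x)/2$. The logit response is an odd function of $x$ with values in $(-1,1)$, and its slope at zero is $\Omega(\sqrt n/\tau)$. So there are at least three equilibria whenever $\tau$ is below a small multiple of $\sqrt n$. For constant $\lambda$, this level exceeds $\tau^*$ by a factor of order $n$.*

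### 3.1 The influence of a single player

Put $s=\sqrt{\lambda n}\ge n^{\gamma/2}$ and $\kappa=1/(\sqrt\pi\,s)$, so that $2\tau^*=(1-k\lambda)\kappa$. The first bound below is due to [15]. We include a proof because we also need the second.

**Lemma 8.** *Let $\nu$ be a product of at least $n-4$ elements of $\Delta_\lambda$. Let $r$ be constant, and let $x_1,\dots,x_r\in\mathbb R^k$ each have coordinate sum zero. Then*

$$\|x_1\nu\|\le(1+o(1))\,\kappa\|x_1\|,\qquad \|x_1\cdots x_r\nu\|=O(s^{-r})\prod_l\|x_l\|.$$

*Proof.* The vector $x_1$ is $\|x_1\|$ times a convex combination of differences $z_a-z_b$, so it suffices to treat one difference. Each factor of $\nu$ is a mixture that gives weight $2\lambda$ to $(z_a+z_b)/2$. Condition on the factors that select this component, and let $J$ be their number. The other factors are distributions and cannot increase the norm. By telescoping,

$$\Big\|(z_a-z_b)\Big(\frac{z_a+z_b}2\Big)^J\Big\|=b(J):=2^{-J}\binom J{\lfloor J/2\rfloor}.$$

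The function $b$ is nonincreasing, and $b(J)\sim\sqrt{2/(\pi J)}$. By Chebyshev's inequality, $J\ge(1-s^{-1/4})\,2\lambda(n-4)$ except with probability $O(s^{-3/2})$. This gives the first bound. For the second, split the factors into $r$ nearly equal groups and apply the same argument to each group and one $x_l$. $\square$

**Definition 9.** *A game is damped if there are $\lambda\ge n^{\gamma-1}$ and $\Lambda\le(1-\gamma)/\kappa$ such that:*

*(i) all entries of $R(v)$ are at least $\lambda$ whenever all entries of $v$ lie in $[0,1]$;*

*(ii) $\|R(v)-R(v')\|\le\Lambda\|v-v'\|_\infty$ for all real $v,v'$.*

Note that $\Lambda\le2\sqrt n$ in a damped game.

**Lemma 10.** *For large $n$, the games of Theorems 3(a), 4 and 5 are damped, after adjusting the constant $\gamma$.*

*Proof.* In a $\lambda$-committed game, (i) is immediate. In Theorem 4 it holds for any $\lambda\le e^{-1/\tau}/k$.

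Let $q$ be a logit choice distribution. Its derivative in direction $w$ has entries $q_a(w_a-\mathbb E_qw)/\tau$. Their absolute values sum to at most $\|w\|_\infty/\tau$, since mean absolute deviation is at most standard deviation. So we may take $\Lambda=1/(2\tau)$, which suffices for Theorem 4. Committed types do not respond to $v$, so in Theorem 3(a) we may take $\Lambda=(1-k\lambda)/(2\tau)$. Then $\Lambda\kappa=\tau^*/\tau\le1-\gamma/2$.

In Theorem 5, changing one cutoff by $\eta$ changes the choice only if the corresponding shock falls in an interval of length $\eta$ determined by the other shocks. Hence we may take $\Lambda=k\rho$. $\square$

## 4 Computing Equilibria Above the Threshold

We first locate every equilibrium to inverse-polynomial accuracy. Near each location we then eliminate all but a constant number of variables. Finally we solve the remaining equations. Until the last paragraph of this section, the game is damped and $n$ exceeds a sufficiently large constant.

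Set $r=\lceil22/\gamma\rceil$, so that $s^{-r}\le n^{-11}$. For $x\in\Delta$ define

$$Q(x)=\sum_{l=0}^{r-1}(1-x)^l,\qquad\text{so that}\qquad xQ(x)+(1-x)^r=1.\tag{3}$$

Here $1-x=z_k-x$ has coordinate sum zero and norm at most 1. Multiplication by $Q(x)$ will approximately remove from the counts a player who plays $x$.

### 4.1 Locating all equilibria

**Lemma 11.** *In polynomial time one can list products of $n$ elements of $\Delta_\lambda$ such that every such product is within $n^{-11}$ of a listed one.*

*Proof.* We first show that two products $\mu=\prod_jp_j$ and $\mu'=\prod_jp'_j$ are close if their power sums $\sum_j\prod_ap_{j,a}^{\alpha_a}$ agree up to a sufficiently large constant degree $r'$. Evaluate them at a point with all $|z_a|=1$, and put $t=\max_a|z_a-1|$.

Each $p_j$ gives some action $a'$ probability at least $1/k$, and some $a$ satisfies $|z_a-z_{a'}|\ge t/2$. Hence

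$$|p_j(z)|^2=1-\sum_{a<a'}p_{j,a}p_{j,a'}|z_a-z_{a'}|^2\le1-\frac{\lambda t^2}{4k}.$$

If $t\ge s^{-1/2}$, both products therefore have modulus at most $e^{-s/(8k)}$.

If $t<s^{-1/2}$, expand $\log\mu(z)=-\sum_{l\ge1}\sum_j(1-p_j(z))^l/l$, and likewise for $\mu'$. The terms with $l\le r'$ agree, and each tail is at most $nt^{r'+1}$ in modulus. Both logarithms have nonpositive real part, so $|\mu(z)-\mu'(z)|\le2ns^{-(r'+1)/2}$.

Each of the at most $(n+1)^k$ coefficients of $\mu-\mu'$ is bounded by the maximum modulus of $\mu-\mu'$ over these points. So $\|\mu-\mu'\|\le n^{-12}$ for a suitable constant $r'$.

Now write $p_j=\lambda\mathbf 1+(1-k\lambda)q_j$ and round each $q_j\in\Delta$ to denominator $n^{13}$. This changes the product by $O(n^{-12})$. The power sums of the rounded $q_j$ up to degree $r'$ take polynomially many values, and they determine those of the $p_j$. Dynamic programming over the players finds one representative of each attainable tuple of values. $\square$

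**Lemma 12.** *In polynomial time one can list rational profiles $p^\circ$, each with entries at least $\lambda$ and with $\|F(p^\circ)-p^\circ\|\le n^{-6}$, such that every fixed point of $F$ is within $n^{-9}$ of a listed profile.*

*Proof.* For each $W$-tuple $(\tilde\mu^\omega)$ from Lemma 11, define $\tilde U(p)$ by replacing $\mu^\omega_{-i}$ in (1) with $\tilde\mu^\omega Q(p_i^\omega)$ and clipping the result to $[0,1]$. For $x,x'\in\Delta$,

$$Q(x)-Q(x')=(x'-x)\sum_{l+l'\le r-2}(1-x)^l(1-x')^{l'}.$$

Multiply by $\tilde\mu^\omega$ and apply Lemma 8. The term with $l=l'=0$ contributes at most $(1+o(1))\kappa\|x-x'\|$, and the other terms contribute $O(s^{-2})\|x-x'\|$. Thus $R\circ\tilde U$ is a contraction on profiles, with factor at most $1-\gamma/2$. Using $O(\log n)$ rounded iterations, compute a rational profile $p^\circ$, with entries at least $\lambda$, within $n^{-10}$ of its fixed point.

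Let $p$ be a fixed point of $F$. Its entries are at least $\lambda$, so some tuple approximates its count polynomials within $n^{-11}$. In each state, (3) gives

$$\mu_{-i}-\tilde\mu Q(p_i)=(1-p_i)^r\mu_{-i}+(\mu-\tilde\mu)Q(p_i),$$

which has norm $O(n^{-11})$. Hence $\|R(\tilde U(p))-p\|=O(n^{-10.5})$, and contraction gives $\|p-p^\circ\|\le n^{-9}$.

For this tuple, $\|F(p^\circ)-p^\circ\|\le(1+\Lambda n)n^{-9}\le n^{-7}$. We compute each candidate's residual to within $n^{-7}$ and keep the candidate if the computed value is at most $2n^{-7}$. $\square$

### 4.2 Reduction to constant dimension

Higher precision in Lemma 12 would require more moments. We avoid this by a Lyapunov–Schmidt reduction. The derivative of $F$ is the sum of a map of constant rank and a contraction, and the contracting part can be solved to any precision by iteration.

**Lemma 13.** *There is a constant $D$ such that each listed $p^\circ$ has two associated maps on $[-n^{-6},n^{-6}]^D$: a map $\psi$ to profiles and a map $\Phi$ to $\mathbb R^D$. They have the following properties.*

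*(i) Every fixed point within $n^{-9}$ of $p^\circ$ equals $\psi(y)$ for some $y$ with $\|y\|_\infty\le n^{-7}$ and $\Phi(y)=0$.*

*(ii) $\|F(\psi(y))-\psi(y)\|\le\Lambda D\|\Phi(y)\|_\infty$ for all $y$.*

*(iii) Both maps are $O(n^{3/2})$-Lipschitz. They can be evaluated to accuracy $\eta$ in polynomial time, given $O(\log(n/\eta))$ evaluations of $R$ to accuracy $\eta/\mathrm{poly}(n)$.*

*(iv) For logit shocks with $1/\tau=O(\sqrt n)$, the maps $\Phi$ and $G\circ\psi$ extend holomorphically to the complex polydisc of radius $n^{-6}$, where they are bounded by a constant.*

*Proof.* Let $h$ be a direction in profile space, so that each $h_j^\omega$ has coordinate sum zero. We work at $p^\circ$ and suppress the state. By (3), $\mu_{-ij}=\mu_{-i}Q(p^\circ_j)+(1-p^\circ_j)^r\mu_{-ij}$. The derivative of $\mu_{-i}$ in direction $h$ is therefore

$$\sum_{j\ne i}h_j\mu_{-ij}=\mu_{-i}\sum_{j=1}^nh_jQ(p^\circ_j)\;-\;h_iQ(p_i^\circ)\mu_{-i}\;+\;\sum_{j\ne i}h_j(1-p_j^\circ)^r\mu_{-ij}.\tag{4}$$

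The sum $\sum_jh_jQ(p_j^\circ)$ does not depend on $i$, and it has degree at most $r$. Let $Yh\in\mathbb R^D$ list its coefficients in all states, where $D=W\binom{r+k-1}{k-1}$. Regard $y\in\mathbb R^D$ as a tuple of polynomials $y^\omega$, and define $By$ by replacing $\mu_{-i}^\omega$ in (1) with $\mu_{-i}^\omega y^\omega$. These linear maps satisfy

$$\|Yh\|_\infty=O(n)\|h\|,\qquad\|By\|_\infty\le D\|y\|_\infty.$$

By Lemma 8, the second term on the right of (4) has norm at most $(1+o(1))\kappa\|h\|$. The third has norm $O(ns^{-r-1})\|h\|=o(\kappa)\|h\|$. Hence

$$\|U'(p^\circ)h-BYh\|_\infty\le(1+o(1))\,\kappa\|h\|.\tag{5}$$

On the ball $\|p-p^\circ\|\le n^{-5}$ of profiles, define

$$T(p,y)=R\big(U(p)+B(y-Y(p-p^\circ))\big).$$

The second derivative of $U$ has norm $O(n^2)$, so $U'$ varies by $O(n^{-3})=o(\kappa)$ on this ball. By (5), $T(\cdot,y)$ has Lipschitz constant at most $1-\gamma/2$. For $\|y\|_\infty\le n^{-6}$,

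$$\|T(p^\circ,y)-p^\circ\|\le n^{-6}+\Lambda Dn^{-6}=O(n^{-5.5}).$$

So $T(\cdot,y)$ maps the ball into the concentric ball of radius $(1-\gamma/3)n^{-5}$. Let $\psi(y)$ be its unique fixed point in the ball, and put $\Phi(y)=y-Y(\psi(y)-p^\circ)$.

For (i), given a fixed point $p$, take $y=Y(p-p^\circ)$, which has norm $O(n^{-8})$. Then $T(p,y)=F(p)=p$. Part (ii) follows from $\psi(y)=R(U(\psi(y))+B\Phi(y))$. For (iii), $\psi$ is $(2\Lambda D/\gamma)$-Lipschitz and is computed by iterating $T(\cdot,y)$. Rounding errors are amplified by at most a constant factor, and the slack in the radius keeps the iterates in the ball.

For (iv), extend each norm to complex vectors by $\sup_{\alpha\in\mathbb R}\|\mathrm{Re}(e^{\mathrm i\alpha}h)\|$. Under this extension, real linear maps keep their operator norms. Suppose that $p-p^\circ$ and $y$ are complex with norm at most $n^{-2}$. The argument of $R$ then differs from $U(p^\circ)$ by $O(1/n)$, so each exponential in the logit formula changes by a factor $1+O(n^{-1/2})$. Thus $T$ is holomorphic and bounded by a constant in this region.

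By Cauchy's estimates, its second derivative is $O(n^4)$ on the region of half the radius. Its first derivative therefore varies by $O(1/n)$ within distance $n^{-5}$ of $(p^\circ,0)$. It follows that, for every $y$ in the polydisc, $T(\cdot,y)$ contracts the complex ball of radius $n^{-5}$ with factor $1-\gamma/3$ and moves its center by $O(n^{-5.5})$. The iterates from $p^\circ$ are holomorphic in $y$ and converge uniformly, so $\psi$ is holomorphic. The bounds on $\Phi$ and $G\circ\psi$ follow from $\|\psi(y)-p^\circ\|\le n^{-5}$. $\square$

### 4.3 Solving the reduced equations

*Proof of Theorem 5, for large $n$.* For each listed $p^\circ$, evaluate $\Phi$ on a grid of mesh $\varepsilon/\mathrm{poly}(n)$. By Lemmas 12 and 13(i), one of these maps has a zero. By Lemma 13(iii), some grid point has $\|\Phi\|_\infty\le\varepsilon/(8n\Lambda D)$. Lemma 13(ii) and Proposition 2 turn a sufficiently accurate value of $\psi$ at the best grid point into an $\varepsilon$-BNE. $\square$

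For logit shocks we use the following fact [2]. In a fixed number of real variables, the feasibility of a system of rational polynomial inequalities can be decided in time polynomial in their number, degrees and bit lengths.

*Proof of Theorems 3(a) and 4, for large $n$.* In both cases $1/\tau=O(\sqrt n)$, so Lemma 13(iv) applies. Fix $p^\circ$ and rescale $y$ by $n^7$. The zeros supplied by Lemma 13(i) now lie in $[-1,1]^D$. Let $\varphi$ be $G\circ\psi$ or a coordinate of $\Phi$. It is bounded and holomorphic on the polydisc of radius $n\ge2^{D+2}$.

By Cauchy's estimates, truncating the Taylor series of $\varphi$ at degree $E$ in each variable gives error $O(n^{-E})$ on the cube. Interpolation at $E+1$ equally spaced points has operator norm at most $2^E$, because the $j$th Lagrange polynomial is bounded by $\binom Ej$ on the interval. The tensor-product interpolant $\hat\varphi$ therefore has error $O(2^{DE}n^{-E})=O(4^{-E})$. Take $E=O(\log(1/\eta))$ and evaluate $\varphi$ at the nodes to accuracy $\eta2^{-DE-1}$. In polynomial time we obtain rational polynomials $\hat\Phi$ and $\hat G$ within $\eta$ of $\Phi$ and $G\circ\psi$ on the cube.

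The set $Z=\{y\in[-1,1]^D:\|\hat\Phi(y)\|_\infty\le\eta\}$ contains every zero of $\Phi$ in the cube. If $Z$ is nonempty, we use the decision procedure and binary search to maximize $\hat G$ on it to within $\eta$. Bisecting the cube then gives a rational point within $\eta/\mathrm{poly}(n)$ of such a near-maximizer. At this point $\|\Phi\|_\infty\le3\eta$, and $G\circ\psi$ is at least its value at any zero of $\Phi$ in the cube minus $4\eta$.

Do this for every listed $p^\circ$ and keep the best result. By Lemmas 12 and 13(i), every exact equilibrium takes part in the comparison. With $\eta=\varepsilon/\mathrm{poly}(n)$, Lemma 13(ii) and Proposition 2 finish the proof. $\square$

It remains to treat $n$ below a constant. Profile space then has constant dimension and $R$ has a bounded Lipschitz constant, so a grid search proves Theorem 5. In Theorems 3(a) and 4, $1/\tau$ is bounded. Hence $F(p)-p$ and $G(p)$ are bounded and holomorphic on a complex neighborhood of profile space of constant radius. Cover profile space by a constant number of small cubes, and apply the preceding interpolation and search to these functions, adding the linear inequalities that define profiles.

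## 5 Hardness Below the Threshold

We reduce from Pure-Circuit, which is PPAD-complete [8, Theorem 2.1]. An instance has $N$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two kinds of gates.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

By taking disjoint copies, we may assume that $N$ is large.

### 5.1 Cubic equations

Following Liu [13], we use repeated cube roots to approximate a sign. Give each node $v$ three variables $t_{v,1},t_{v,2},t_{v,3}$ and three affine forms. Two of the forms are $\ell_{v,2}=t_{v,1}$ and $\ell_{v,3}=t_{v,2}$. If $v$ is the output of a NOR gate with inputs $w,w'$, put $\ell_{v,1}=-t_{w,3}-t_{w',3}-1$. If $v,v'$ are the outputs of a PURIFY gate with input $w$, put $\ell_{v,1}=t_{w,3}+\frac12$ and $\ell_{v',1}=t_{w,3}-\frac12$.

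**Lemma 14.** *There is an absolute constant $\eta_0>0$ such that any $t$ with $\|t\|_\infty\le2$ and $|t_{v,l}^3-\ell_{v,l}(t)|\le\eta_0$ for all $v,l$ yields a solution of the circuit.*

*Proof.* The cube root is uniformly continuous, so for small $\eta_0$ we have $|t_{v,3}-\ell_{v,1}(t)^{1/27}|\le0.01$. Since $|\ell_{v,1}(t)|\le5$, this gives $|t_{v,3}|\le1.1$. If $|\ell_{v,1}(t)|\ge0.4$, then $t_{v,3}$ has the same sign and $|t_{v,3}|\ge0.9$.

Assign 1 to $v$ if $t_{v,3}\ge0.9$, assign 0 if $t_{v,3}\le-0.9$, and assign $\bot$ otherwise. The form of a NOR gate is at least $0.8$ if both inputs are 0, and at most $-0.8$ if an input is 1. At a PURIFY gate, one of the two forms always has absolute value at least $0.5$. If the input is 0 or 1, both forms have the corresponding sign and absolute value at least $0.4$. $\square$

### 5.2 The game

Put $m=6N$ and $n=m^{\lceil4/\gamma\rceil}$, so that $s^2\ge m^4$. Each variable $t_{v,l}$ has two *active* players, $(v,l,+)$ and $(v,l,-)$. The other $n-m$ players are *passive*. A passive player is committed to each action $a<k$ with probability $\lambda$, and otherwise to action $k$.

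Put

$$f=(1-k\lambda)(1-\gamma/2)\ge\tfrac14,\qquad\zeta=(1-k\lambda)\gamma/2,\qquad d=k-3,\qquad H=\lceil m^{1/d}\rceil.$$

With probability $f$, an active player has a flexible type with type-action set $\{1,2\}$. She is committed to each of actions 1 and 2 with probability $\lambda$. Her probabilities of commitment to actions $3,\dots,k-1$ form her *address*

$$o_j\in\{\lambda+\zeta l/(dH):1\le l\le H\}^d.$$

Distinct active players get distinct addresses. The remaining probability, which is at least $\lambda$, is commitment to action $k$. Passive players have address $(\lambda,\dots,\lambda)$. The game is $\lambda$-committed, and all committed types get utility zero.

Suppose that the flexible type of active player $j$ chooses action 1 with probability $(1+x_j)/2$. The next lemma is Cheng's estimator [4, Proposition 3.1], adapted to include passive players.

**Lemma 15.** *There is an integer $K=n^{\Theta(H)}$ such that, for all distinct active players $i,j$, one can compute in polynomial time a table $L_{ij}$ with $|L_{ij}|\le K$ and $\mathbb E\,L_{ij}(c)=x_j$ for every $x$. Here $c$ counts the actions of the players other than $i$.*

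*Proof.* Let $w=(w_3,\dots,w_{k-1})$ be formal variables. By independence,

$$\mathbb E\left[\frac{c_1\prod_{a=3}^{k-1}(1-w_a)^{c_a}}{\prod_{l\ne i}(1-o_l\cdot w)}\right]=\sum_{l\ne i}\frac{p_{l,1}}{1-o_l\cdot w}.$$

Take the coefficient of $w^\alpha$ inside the brackets and divide it by the multinomial coefficient of $\alpha$. The result is a table with expectation $\sum_{l\ne i}p_{l,1}o_l^\alpha$. By Cauchy's estimate at radius $1/(2n)$, its entries are bounded by $4n(2n)^{|\alpha|}$.

All addresses lie on a grid with $H+1$ points per side. A product of Lagrange polynomials, of total degree $dH$, equals 1 at $o_j$ and 0 at all other addresses. The absolute values of its coefficients sum to at most $(2dH/\zeta)^{dH}$. The corresponding combination of tables has expectation $p_{j,1}=\lambda+f(1+x_j)/2$, and an affine rescaling gives $L_{ij}$. The power series involved have a constant number of variables and are truncated at degree $dH$, so the computation takes polynomial time. $\square$

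The payoff that cancels the shocks is a majority test. For active $i$, let $M_i(x)=\mathbb E\,\mathrm{sgn}(c_1-c_2)$, with $\mathrm{sgn}(0)=0$.

**Lemma 16.** *There is a rational $\beta\ge(1-o(1))f\kappa$, computable in polynomial time, such that for every active $i$ and every $x\in[-1,1]^m$,*

$$M_i(x)/\beta=\sum_{j\ne i}x_j+O(\|x\|_\infty^3/m).$$

*Proof.* The function $M_i$ is multiaffine. Exchanging actions 1 and 2 shows that it is odd, so it has no constant or quadratic terms.

Fix an active $j\ne i$. Among the players other than $i$ and $j$, let $J$ be the number who choose action 1 or 2, and let $S$ be the difference between these two counts. At $x=0$ and conditional on $J$, the variable $S$ is a sum of $J$ fair signs. Hence

$$\partial_jM_i(0)=\tfrac f2\,\mathbb E[\mathrm{sgn}(S+1)-\mathrm{sgn}(S-1)]=f\,\mathbb E\,b(J)=:\beta,$$

with $b$ as in Lemma 8. Addresses do not affect the distribution of $J$, so $\beta$ is the same for all $i$ and $j$. The mean of $J$ is $(2+o(1))s^2$, and its variance is at most its mean. Chebyshev's inequality gives $\beta\ge(1-o(1))f\kappa$.

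By Lemma 8, all third partial derivatives of $M_i$ are $O(s^{-3})$ on the cube. The Taylor remainder, divided by $\beta$, is therefore $O(m^3s^{-2}\|x\|_\infty^3)$. The claim follows from $s^2\ge m^4$. $\square$

The hypothesis $\tau\le(1-\gamma)\tau^*$ now gives

$$\frac{2\tau}\beta\le(1+o(1))\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma3.\tag{6}$$

Put $\delta=1/K$. For $i=(v,l,\pm)$ define

$$\Gamma_i(c)=2\tau\left[-\frac{\mathrm{sgn}(c_1-c_2)}\beta\;\pm\;\frac{\delta^3}3\,\ell_{v,l}\big(L_i(c)/\delta\big)\right].$$

Here each variable of $\ell_{v,l}$ is replaced by $L_{ij}(c)/\delta$, where $j$ is that variable's $+$ player. This player is never $i$. By (6), $|\Gamma_i|\le1-\gamma/3+2\tau/K\le1$. The flexible type of $i$ gets utility $(1+\Gamma_i)/2$ for action 1 and $(1-\Gamma_i)/2$ for action 2. These utilities lie in $[0,1]$, and the whole game is constructed in polynomial time.

### 5.3 Decoding an equilibrium

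*Proof of Theorem 3(b).* Put $\eta=\tau\delta^3/m^2$ and $\varepsilon_0=\tau\eta^2/8=n^{-O(H)}$. Consider any ex ante $\varepsilon_0$-BNE, and let $\tilde x$ describe its choice probabilities. The best response of active player $i$ has

$$x_i=\tanh\big(\mathbb E_{\tilde x}\Gamma_i/(2\tau)\big).$$

**Step 1: approximate equations.** For logit shocks, $\mathbb E\max_a(v_a+\xi_a)=\tau\log\sum_ae^{v_a/\tau}$. Taking $v_a=\tau\log q_a$ shows that any strategy with choice distribution $q$ collects an expected shock of at most $-\tau\sum_aq_a\log q_a$. Its regret is therefore at least $\tau$ times the Kullback–Leibler divergence of $q$ from the logit response. By Pinsker's inequality, $f\tau(\tilde x_i-x_i)^2/2\le\varepsilon_0$. Hence $\|\tilde x-x\|_\infty\le\eta$.

Replacing $\tilde x$ by $x$ changes $\mathbb E\Gamma_i$ by at most $m\eta$. Put

$$X=\sum_jx_j,\qquad t_{v,l}=x_{(v,l,+)}/\delta,\qquad\chi(u)=\operatorname{artanh}u-u.$$

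By Lemmas 15 and 16, each $i=(v,l,\pm)$ satisfies

$$\chi(x_i)=-X\pm\tfrac{\delta^3}3\,\ell_{v,l}(t)+e_i,\qquad e:=\max_i|e_i|=O\big((\|x\|_\infty^3+\delta^3)/m\big).\tag{7}$$

The linear part of the logit response has cancelled against the player's absence from her own counts. The function $\chi$ is odd and strictly increasing. It satisfies $|\chi(u)|\ge|u|^3/3$ on $(-1,1)$, and $\chi(u)=u^3/3+O(|u|^5)$ near zero.

**Step 2: the common term is negligible.** Suppose that $X>e$. Adding (7) for the two players of any variable gives $\chi(x_{(v,l,+)})+\chi(x_{(v,l,-)})<0$, and hence $x_{(v,l,+)}+x_{(v,l,-)}<0$. Summing over the variables gives $X<0$, a contradiction. The case $X<-e$ is symmetric. So $|X|\le e$.

**Step 3: recovering the circuit.** Put $A=\|x\|_\infty/\delta$. At a coordinate of largest absolute value, (7) gives

$$A^3\le2A+1+O(1/m)(A^3+1).$$

For large $m$ this forces $A\le1.9$. Substituting back into (7) gives $t_{v,l}^3=\ell_{v,l}(t)+o(1)$, uniformly in $v$ and $l$. From the given strategies we compute $\tilde x$ to accuracy $\eta$, and so $t$ to accuracy $2\eta/\delta=o(1)$. The computed vector satisfies the hypotheses of Lemma 14 and yields a solution of the circuit.

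Since $H\le m\le n^{1/4}$, we have $\varepsilon_0\ge2^{-n}$ for large $m$. This proves PPAD-hardness.

Finally, an FPTAS run with accuracy $\varepsilon_0$ would solve Pure-Circuit in time $\exp(O(N^{1/(k-3)}\log N))$. If this were possible for arbitrarily large constants $k$, every problem in PPAD could be solved in time $O(2^{L^c})$ for every $c>0$. This last deduction is the one made in [4] for complete-information games. $\square$

### 5.4 What changes at the threshold

The same value $\tau^*$ marks a change in the equilibria themselves. Call two players *identical* if they have the same type distributions in every state, the same type-action sets and the same utilities.

**Proposition 17.** *Let $n$ be sufficiently large, and consider $\lambda$-committed anonymous BAGGs satisfying (2), with logit shocks of scale $\tau$. If $\tau\ge(1+\gamma)\tau^*$, identical players use the same strategy, almost surely, in every Bayes-Nash equilibrium. If $k\ge4$ and $0<\tau\le(1-\gamma)\tau^*$, this fails in some game.*

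*Proof.* Let $i$ and $j$ be identical, and put $\sigma=\max_\omega\|p_i^\omega-p_j^\omega\|$ in an equilibrium. Since $\mu_{-i}-\mu_{-j}=(p_j-p_i)\mu_{-ij}$, Lemma 8 shows that their expected utilities differ by at most $(1+o(1))\kappa\sigma$. Hence $\sigma\le(1+o(1))\Lambda\kappa\sigma$. Above the threshold this forces $\sigma=0$, so the two players have the same cutoffs.

Below the threshold, take $n-2$ passive players and two identical active players with $\Gamma(c)=-\mathrm{sgn}(c_1-c_2)$. The equilibrium conditions are $x_1=-\tanh(\beta x_2/(2\tau))$ and $x_2=-\tanh(\beta x_1/(2\tau))$, with $\beta$ defined as in Lemma 16. As in (6), $\beta>2\tau$. So $x=\tanh(\beta x/(2\tau))$ has a positive solution, and $(x,-x)$ is an equilibrium. $\square$

Theorem 3(a) also covers $k=2$ and $k=3$. We have not determined the exact threshold in those two cases.
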